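# An Active Set Bundle Method for Linearly Constrained Convex Problems That Converges Without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

Panier's active set method minimizes a nonsmooth convex function under linear constraints, up to a tolerance $l>0$. Its convergence theorem requires independent active rows and a nondegenerate cluster point. We show that the method can jam at a degenerate point, and that the defect disappears when one instruction, the update of the relaxing threshold, is moved. If the feasible level set is compact and the optional step bounds stay away from zero, the modified method follows a path of finite length to an $l$-stationary point. No nondegeneracy or rank hypothesis is used. For fixed $l$, a residual $\varepsilon$ is reached in $O(\varepsilon^{-2})$ line searches, with a constant that involves the number of faces of the feasible set.

*Key words:* Nonsmooth convex optimization, bundle algorithms, active sets, degeneracy, complexity.

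## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $A$ be an $m\times n$ matrix. We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax\le b .$$

An active set method moves within a face of the feasible set, adds the constraints that block its steps, and relaxes constraints according to the signs of approximate multipliers. The danger is jamming: blocked steps may accumulate at a point that is not a solution [16]. For differentiable $f$, the prototype is the method of Rosen [14], whose convergence was established by Du and Zhang [4]. Byrd and Shultz [2] gave a general relaxing rule that prevents jamming.

For nonsmooth $f$, the difficulty is usually avoided by putting inactive constraints into the subproblem. This is done by Strodiot, Nguyen and Heukemes [15], and by Kiwiel [7], whose iterates converge in the convex case. A reduced gradient approach is taken in [1]. Optimal or nearly optimal complexity bounds are now known for proximal and level bundle methods, either without constraints [3] or with the whole feasible set in each subproblem [6, 11].

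Panier [12] combined the bundle method of Lemaréchal, Strodiot and Bihain [10] with a rule derived from [2]. Only exactly active constraints enter her subproblems. Her main result [12, Theorem 5.9] says that, under a rank assumption, every *nondegenerate* cluster point is $l$-stationary. Nondegeneracy requires that, with the active constraints regarded as equalities, the removal of any one of them allow $f$ to decrease by more than $l$.

In [12], a relaxation is forced when some multiplier is negative and the direction has norm at most $\alpha$. The threshold $\alpha$ is reduced after every relaxation. We reduce it only when the direction is that short and *no* multiplier is negative. The subproblem, the line search and the relaxing test may all be kept. For convex $f$ with a compact feasible level set, we prove the following.

1. The modified method converges to an $l$-stationary point, without nondegeneracy or rank hypotheses, provided its step bounds stay away from zero. This proviso holds automatically for the bounds of [12] when the active rows are independent. The number of line searches is bounded explicitly (Theorem 5.3).
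2. The iterates have finite length whatever the relaxing rule. This applies also to the original algorithm (Theorem 5.1).
3. Some modification is necessary. For every choice of its parameters, the original algorithm jams on a piecewise linear problem in three variables (Theorem 6.1).
4. With restarts based on a bound for the distance to the solution set, accuracy $\varepsilon$ in $f$ takes $O(n\Phi\varepsilon^{-2})$ line searches, where $\Phi$ is the number of faces. A variant that remembers the constraints it has met takes $m+O(\varepsilon^{-2})$ (Section 5.4).

We know of no earlier convergence theorem without nondegeneracy, and of no iteration bound, for a bundle method that prevents jamming by its relaxing rule alone. The powers of $\varepsilon$ in item 4 equal the optimal ones in [3, 6] and do not improve on them.

Three ingredients are classical. Reducing a tolerance only after an approximate optimality test has succeeded is standard in feasible direction methods [13, 18]. That an abandoned face is not visited again is the usual termination argument in quadratic programming [5]. Measuring null steps by the growth of $|d|^{-2}$ goes back to Wolfe [17]. The main work here is to establish the last two facts when the weights of the bundle change at every move and faces are minimized only approximately (Propositions 4.2 and 4.3).

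Section 2 fixes the notation and Section 3 states the method. The search directions are studied in Section 4 and convergence in Section 5. Section 6 contains two examples. The cost of a line search is estimated in the Appendix.

## 2. Definitions and notations

Let $a_1,\dots,a_m$ be the rows of $A$ and let $X=\{x\mid Ax\le b\}$. For $x\in X$, put $\mathcal F(x)=\{i\mid\langle a_i,x\rangle=b_i\}$, and let $N(x)$ be the convex cone generated by the $a_i$, $i\in\mathcal F(x)$. The number of distinct sets $\mathcal F(x)$, which is the number of nonempty faces of $X$, is denoted by $\Phi$. For an index set $J$, $P_J$ is the orthogonal projector onto $\{d\mid\langle a_i,d\rangle=0,\ i\in J\}$.

A subgradient $g(x)\in\partial f(x)$ is available at each point. For a fixed $l>0$, we write

$$\partial_lf(x)=\{g\mid f(y)\ge f(x)+\langle g,y-x\rangle-l\ \ \forall y\in\mathbb R^n\}.$$

A point $x\in X$ is *$(l,\varepsilon)$-stationary* if $\partial_lf(x)+N(x)$ contains a vector of norm at most $\varepsilon$. It then satisfies

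$$f(x)\le f(y)+l+\varepsilon|y-x|\qquad\forall y\in X. \tag{2.1}$$

For $\varepsilon=0$ the point is *$l$-stationary*, as in [12].

## 3. The active set method

### 3.1. The direction and the line search

The method generates iterates $x_k$ and trial points $y_k$. Put $g_i=g(y_i)$ and define the *cuts* $h_i(x)=f(y_i)+\langle g_i,x-y_i\rangle$. As in [12], all cuts are kept. Let $H_k$ be the convex hull of the affine functions $h_0,\dots,h_k$. The *error* of $h\in H_k$ at $x_k$ is

$$e_k(h)=f(x_k)-h(x_k)\ge0 .$$

If $e_k(h)\le l$, then $\nabla h\in\partial_lf(x_k)$.

The set $\mathcal F(x_k)$ is split into a set $I$ of fixed constraints and a set $I'$ of relaxed ones. The subproblem is

$$\min_{h,\mu}\ \tfrac12\Big|\nabla h+\sum_{i\in\mathcal F(x_k)}\mu_ia_i\Big|^2\quad\text{subject to}\quad h\in H_k,\quad e_k(h)\le l,\quad \mu_i\ge0\ \ (i\in I'). \tag{3.1}$$

Some cut has zero error at $x_k$, so this convex quadratic program is feasible and has a solution. Let $(\hat h,\mu)$ be any solution, and let $S\ge0$ be any multiplier of the constraint $e_k(h)\le l$. Set

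$$d=-\nabla\hat h-\sum_i\mu_ia_i,\qquad v=-|d|^2-Sl. \tag{3.2}$$

When the active rows are independent, eliminating the free variables $\mu_i$, $i\in I$, gives problem (3.3) of [12], and these variables are the approximate multipliers used there.

Suppose that $d\neq0$ has been accepted as search direction. Let $t_k^1\le\infty$ be the largest feasible step, let $t_k^2\in(0,\infty]$ be an optional *cap*, and put $\theta_k=\min\{t_k^1,t_k^2\}$. Fix $0<m_1<m_2$ and $m_3>0$ with $m_2+m_3<1$. For $y=x_k+td$ with $0<t\le\theta_k$, consider the conditions

$$f(y)\le f(x_k)+m_1tv, \tag{3.3}$$

$$\langle g(y),d\rangle\ge m_2v, \tag{3.4}$$

$$f(x_k)-f(y)-\langle g(y),x_k-y\rangle\le m_3l. \tag{3.5}$$

The line search returns any step of one of the following kinds:

- a *serious* step, for which (3.3) and (3.4) hold and $t<\theta_k$;
- a *maximal* step, for which (3.3) holds and $t=\theta_k$;
- a *null* step, for which (3.4) and (3.5) hold.

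A maximal step is called *blocked* if $t=t_k^1$, and *capped* otherwise.

Such a step exists when $f$ is bounded below on $X$ (see also [9]). Indeed, let $\bar t$ be the largest $t\in[0,\theta_k]$ satisfying (3.3). If $\bar t=\theta_k$, it is a maximal step. If $\bar t=0$, every small $t>0$ gives a null step. Otherwise, by convexity, every $t$ slightly below $\bar t$ gives a serious step.

### 3.2. The algorithm

Choose $x_0\in X$, $\alpha_0>0$ and $0<\beta<1$.

*Step 0.* Set $y_0=x_0$, $\alpha=\alpha_0$, $k=0$.

*Step 1.* Set $I=\mathcal F(x_k)$, $I'=\emptyset$.

*Step 2.* Solve (3.1) and compute $d$ and $v$.

*Step 3.* If the relaxing rule selects a nonempty subset of $I$, move it to $I'$ and return to Step 2.

*Step 4.* If $d=0$, stop. Otherwise, as long as $|d|\le\alpha$, replace $\alpha$ by $\beta\alpha$.

*Step 5.* Perform the line search, obtaining $t_k$ and $y_{k+1}=x_k+t_kd$. After a null step, set $x_{k+1}=x_k$, increase $k$ and go to Step 2. Otherwise set $x_{k+1}=y_{k+1}$, increase $k$ and go to Step 1.

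A relaxing rule is *admissible* if it has the following two properties.

**(R1)** If $|d|\le\alpha$ and $\mu_i<0$ for some $i\in I$, at least one constraint is relaxed.

**(R2)** If $|d|>\alpha$, $I'=\emptyset$ and step $k-1$ was blocked, no constraint is relaxed.

By (R1), whenever Step 4 is reached with $|d|\le\alpha$, we have $\mu\ge0$, so that $x_k$ is $(l,|d|)$-stationary.

*Panier's rule* uses a further parameter $\underline d>0$. If some multiplier is negative, it relaxes one constraint with the most negative multiplier in either of two cases:

- $|d|\le\alpha$;
- $|d|\le\underline d$, $I'=\emptyset$, and no constraint was added on arrival at $x_k$.

This rule is admissible. *Panier's cap* is $t_k^2=c/|\min_{i\in I}\mu_i|$ if some multiplier is negative and $t_k^2=\infty$ otherwise, where $c>0$.

The *original algorithm* of [12] uses this rule and this cap. It differs from the above only in that $\alpha$ is multiplied by $\beta$ at each relaxation, and not in Step 4.

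### 3.3. Assumptions

We assume that

- $f$ is convex and $X_0=\{x\in X\mid f(x)\le f(x_0)\}$ is compact;
- $t_k^2\ge\underline t$ for all $k$, for some $\underline t\in(0,\infty]$.

Taking $\underline t=\infty$ means that no cap is used.

Let $f^*$ be the optimal value. Let $L>0$ bound the norms of all elements of $\partial_lf(x)$, $x\in X_0$; such a bound exists by compactness. Put

$$\Delta=f(x_0)-f^*,\qquad \sigma=\frac{1-m_2-m_3}{3},\qquad Q(\alpha)=\frac{L^2}{\alpha^2}\Big(1+\frac{\Delta}{m_1l}\Big).$$

Since $x_i\in X_0$ and $e_i(h_i)\le m_3l$, we have $|g_i|\le L$ for all $i$.

Proposition 4.1 below gives $|d|\le L$, and hence $|\sum\mu_ia_i|\le2L$. If the active rows are independent at the iterates, the multipliers are therefore bounded, and Panier's cap satisfies the second assumption (compare [12, Proposition 4.5]).

## 4. Study of the search directions

We write $d_k,v_k,S_k,\hat h_k$ for the quantities used in line search $k$. Put $\tau_k=0$ for a null step and $\tau_k=t_k$ otherwise. Then $x_{k+1}=x_k+\tau_kd_k$, the values $f(x_k)$ do not increase, and (3.3) gives

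$$\sum_k\tau_k\big(|d_k|^2+S_kl\big)\le\Delta/m_1. \tag{4.1}$$

Nothing in this section depends on the relaxing rule, the threshold update or the caps.

### 4.1. Optimality conditions

The first proposition is essentially [12, Proposition 4.1], without the rank assumption.

**Proposition 4.1.** *Every solution of (3.1) has the following properties.*

(i) *$\langle a_i,d\rangle\le0$ for $i\in\mathcal F(x_k)$, with equality if $i\in I$ or $\mu_i\ne0$.*

(ii) *$d=-P_J\nabla\hat h$, where $J=\{i\in\mathcal F(x_k)\mid\langle a_i,d\rangle=0\}$.*

(iii) *For every $h\in H_k$,*

$$\langle\nabla h,d\rangle\le-|d|^2+S\,(e_k(h)-l)=v+S\,e_k(h). \tag{4.2}$$

(iv) *$|v|\le L|d|$, $\ |d|\le L$, and $S\le L^2/(4l)$.*

**Proof.** Statement (i) is the optimality condition with respect to $\mu$. Applying $P_J$ to the formula for $d$ gives (ii), whence $\langle\nabla\hat h,d\rangle=-|d|^2$. Optimality with respect to $h$ reads

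$$-\langle d,\nabla h-\nabla\hat h\rangle+S\big(e_k(h)-e_k(\hat h)\big)\ge0\qquad\forall h\in H_k .$$

Together with $Se_k(\hat h)=Sl$, this gives (iii). For a cut with zero error, (iii) yields $|d|^2+Sl\le L|d|$, which implies (iv). $\square$

We denote by $J_k$ the set $J$ associated with $d_k$. It equals $\mathcal F(x_k+td_k)$ for small $t>0$, so it takes at most $\Phi$ values.

### 4.2. Decrease of an old cut along the path

If the error of $h$ stayed below $l$, then (4.2) would make $h$ decrease with slope at least $|d_j|$ along every later step. The error may, however, exceed $l$ as soon as the iterate moves. The next proposition shows that, over a short time, the resulting loss is compensated by the dispersion of the directions.

**Proposition 4.2.** *Let $k<r$ and $\alpha>0$. Suppose that $|d_j|>\alpha$ for $k\le j<r$, and that*

$$0<T:=\sum_{j=k}^{r-1}\tau_j\le\frac{l}{9L^2}.$$

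*Then every $h\in H_k$ with $e_k(h)\le l$ satisfies $h(x_k)-h(x_r)>\alpha|x_r-x_k|$.*

**Proof.** Put

$$z_j=h(x_k)-h(x_j)-\sum_{i=k}^{j-1}\tau_i|d_i|^2,\qquad \eta_i=\langle g_{i+1},d_i\rangle+|d_i|^2 .$$

If $\tau_i>0$, then $g_{i+1}\in\partial f(x_{i+1})$. Hence $f(x_{i+1})-f(x_i)\le\tau_i\langle g_{i+1},d_i\rangle$ for every $i$, and

$$e_j(h)-l\le e_j(h)-e_k(h)\le z_j+\sum_{i=k}^{j-1}\tau_i\eta_i .$$

Now $z_{j+1}=z_j-\tau_j(\langle\nabla h,d_j\rangle+|d_j|^2)$. So (4.2) gives, for $k\le j<r$,

$$z_{j+1}\ge(1-\tau_jS_j)z_j-\sum_{i=k}^{j-1}\tau_i\tau_jS_j\eta_i. \tag{4.3}$$

Let $k\le i<j<r$ with $\tau_i>0$. The cut $h_{i+1}$ belongs to $H_j$ and is exact at $x_{i+1}$. Since $f(x_j)\le f(x_{i+1})$,

$$e_j(h_{i+1})\le L|x_j-x_{i+1}|\le L^2T\le l/2 .$$

By (4.2), $\langle g_{i+1},d_j\rangle+|d_j|^2\le-S_jl/2$. The function $d\mapsto\langle g_{i+1},d\rangle+|d|^2$ has Lipschitz constant $3L$ on the ball of radius $L$. Therefore

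$$S_j\eta_i\le3L|d_i-d_j|\,S_j-\frac l2S_j^2\le\frac{9L^2}{2l}|d_i-d_j|^2\le\frac{|d_i-d_j|^2}{2T}.$$

We have $z_k=0$, and $0\le\tau_jS_j\le1$ by Proposition 4.1(iv). With $E=\sum_{j=k}^{r-1}\tau_j|d_j|^2$, induction in (4.3) yields

$$z_r\ge-\frac1{2T}\sum_{k\le i<j<r}\tau_i\tau_j|d_i-d_j|^2=-\frac{TE-|x_r-x_k|^2}{2T}.$$

Since $E>\alpha^2T$, we conclude that

$$h(x_k)-h(x_r)=E+z_r>\frac{\alpha^2T}2+\frac{|x_r-x_k|^2}{2T}\ge\alpha|x_r-x_k|.\qquad\square$$

### 4.3. Serious and null steps on a face

The next bound holds however often the face is left and entered again.

**Proposition 4.3.** *Consider consecutive iterations in which $|d_k|>\alpha>0$, and fix an index set $J$. At most $4\sigma^{-3}Q(\alpha)$ of these iterations have $J_k=J$ and end with a serious or null step.*

**Proof.** Put $u_k=d_k/|d_k|^2$ and $q_k=|v_k|/|d_k|^2$. Then $|u_k|<1/\alpha$ and $1\le q_k\le L/\alpha$. Divide the iterations to be counted into classes

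$$q\le q_k<(1+\sigma)q,\qquad q=1,\ 1+\sigma,\ (1+\sigma)^2,\dots$$

Let $j<r$ belong to one class, and let $\rho=\sum_{i=j}^{r-1}\tau_i|d_i|$. We claim that

$$\frac{\sigma^2q^2}{L^2}\le|u_r|^2-|u_j|^2+\frac{3q\rho}{\alpha l}. \tag{4.4}$$

Both $d_r$ and $x_r-x_j$ lie in the range of $P_J$, and $P_J\nabla\hat h_j=-d_j$. Hence

$$\langle\nabla\hat h_j,d_r\rangle=-\langle d_j,d_r\rangle,\qquad e_r(\hat h_j)\le l+|d_j|\rho .$$

Applied to $\hat h_j$ at iteration $r$, inequality (4.2) gives $\langle d_j,d_r\rangle\ge|d_r|^2-S_r|d_j|\rho$. Dividing by $|d_j|^2|d_r|^2$, we obtain $\langle u_j,u_r\rangle\ge|u_j|^2-q_r\rho/(\alpha l)$. Thus

$$|u_r-u_j|^2\le|u_r|^2-|u_j|^2+\frac{2(1+\sigma)q\rho}{\alpha l}. \tag{4.5}$$

There are two cases.

(i) Suppose that $L\rho\le\sigma l$. Then $e_r(h_{j+1})\le m_3l+L\rho\le(m_3+\sigma)l$, and (4.2) gives

$$\langle g_{j+1},d_r\rangle\le-(1-m_3-\sigma)|v_r|=-(m_2+2\sigma)|v_r| .$$

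By (3.4), $\langle g_{j+1},d_j\rangle\ge-m_2|v_j|$. Consequently

$$L|u_r-u_j|\ge\langle g_{j+1},u_j-u_r\rangle\ge(m_2+2\sigma)q_r-m_2q_j\ge\sigma q,$$

and (4.4) follows from (4.5).

(ii) Suppose that $L\rho>\sigma l$. Since $q\le L/\alpha$, we have $\sigma^2q^2/L^2\le\sigma q\rho/(\alpha l)$. The right-hand side of (4.5) is nonnegative and $2+3\sigma\le3$, so (4.4) holds again.

By (4.1), the total length of the steps in the given iterations is at most $\Delta/(m_1\alpha)$. Take $\nu$ successive members of the class, sum (4.4) over neighboring pairs, and add the inequality $\sigma^2q^2/L^2\le\alpha^{-2}$. This gives

$$\nu\,\frac{\sigma^2q^2}{L^2}\le\frac2{\alpha^2}+\frac{3q\Delta}{m_1l\alpha^2}.$$

Hence $\nu\le3Q(\alpha)/(\sigma^2q)$. The sum of $1/q$ over all classes is $(1+\sigma)/\sigma\le4/(3\sigma)$, which proves the bound. $\square$

## 5. Convergence study

### 5.1. Length of the path

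**Theorem 5.1.** *Let $f$ be convex and $X_0$ compact. For any relaxing rule, any threshold update and any positive caps,*

$$\sum_k|x_{k+1}-x_k|<\infty .$$

*In particular, an infinite sequence generated by the original algorithm converges.*

**Proof.** Fix a cut $h_i$. By compactness, $h_i(x_k)$ and $e_k(h_i)$ are bounded in $k$. For $k\ge i$, (4.2) gives

$$h_i(x_{k+1})-h_i(x_k)=\tau_k\langle g_i,d_k\rangle\le\tau_kS_ke_k(h_i).$$

The right-hand side is nonnegative, and it is summable by (4.1). A bounded sequence whose positive increments are summable has finite total variation. Thus $\sum_k\tau_k|\langle g_i,d_k\rangle|<\infty$ for every $i$.

Let $U$ be the span of all the $g_i$, and let $\Pi$ be the orthogonal projector onto $U$. Finitely many $g_i$ span $U$, so $\sum_k\tau_k|\Pi d_k|<\infty$.

For each $J$, the map $\Pi$ is injective on $P_JU$. Indeed, if $d=P_Jg$ with $g\in U$ and $\Pi d=0$, then $|d|^2=\langle d,g\rangle=0$. There are finitely many sets $J$, and $d_k\in P_{J_k}U$ by Proposition 4.1(ii). Hence $|d_k|\le C|\Pi d_k|$ with $C$ independent of $k$, and the result follows. $\square$

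### 5.2. Iterations with a fixed threshold

We return to the algorithm of Section 3.2. A *stage* consists of all iterations whose line search is performed with a given value of $\alpha$. These iterations are consecutive, and Step 4 ensures that $|d_k|>\alpha$ in each of them.

**Proposition 5.2.** *With an admissible rule, a stage with threshold $\alpha$ contains at most*

$$n\Big(5\sigma^{-3}\Phi\,Q(\alpha)+\frac{\Delta}{m_1\underline t\,\alpha^2}\Big)$$

*iterations.*

**Proof.** We may assume the stage nonempty. Then $\alpha<L$, so $Q=Q(\alpha)\ge1$. By (4.1), the sum of the $\tau_k$ over the stage is at most $\Delta/(m_1\alpha^2)$. We distinguish three types of iterations $k$.

(a) *Iteration $k$ is the first of the stage, or step $k-1$ was not blocked.* By Proposition 4.3, the stage has at most $4\sigma^{-3}\Phi Q$ serious and null steps. Every capped step has $\tau_k\ge\underline t$. The number of iterations of type (a) is therefore at most

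$$1+4\sigma^{-3}\Phi Q+\frac{\Delta}{m_1\underline t\,\alpha^2}.$$

(b) *Iteration $k$ is not of type (a), and it relaxes a constraint.* Such an iteration starts with $I'=\emptyset$, and its threshold is $\alpha$ throughout. By (R2), its first subproblem gives a direction of norm at most $\alpha$. Hence there is an $h\in H_k$ with

$$e_k(h)\le l,\qquad|P_{\mathcal F(x_k)}\nabla h|\le\alpha .$$

Let $r>k$ be another iteration of type (b) with $\mathcal F(x_r)=\mathcal F(x_k)$. Then $h(x_k)-h(x_r)\le\alpha|x_r-x_k|$. Moreover $\tau_{r-1}>0$, because step $r-1$ was blocked. Proposition 4.2 thus forces $\sum_{j=k}^{r-1}\tau_j>l/(9L^2)$. The number of iterations of type (b) is therefore at most

$$\Phi\Big(1+\frac{9L^2\Delta}{m_1l\alpha^2}\Big)\le9\Phi Q .$$

(c) *All other iterations.* Here step $k-1$ was blocked, and $d_k\ne0$ is orthogonal to every active row. The rank of the active rows thus lies between $1$ and $n-1$. If iteration $k+1$ is also of type (c), step $k$ keeps all active rows and adds one with $\langle a_i,d_k\rangle>0$, so the rank increases. At most $n-1$ iterations of type (c) can therefore be consecutive.

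The length of the stage is at most $n$ times the number of iterations of types (a) and (b). Since $\sigma^{-3}>27$, we have $1+9\Phi Q\le\sigma^{-3}\Phi Q$, and the bound follows. $\square$

### 5.3. The convergence theorem

**Theorem 5.3.** *Under the assumptions of Section 3.3, the algorithm of Section 3.2 with any admissible rule has the following properties.*

(i) *It either stops at an $l$-stationary point, or generates a sequence of finite length whose limit is $l$-stationary.*

(ii) *Let $0<\varepsilon\le\alpha_0$. Step 4 is reached with $|d|\le\varepsilon$ and $\mu\ge0$, hence at an $(l,\varepsilon)$-stationary point, after at most*

$$\frac{n}{\beta^2(1-\beta^2)\,\varepsilon^2}\left[\frac{5\Phi L^2}{\sigma^3}\Big(1+\frac\Delta{m_1l}\Big)+\frac{\Delta}{m_1\underline t}\right]$$

*line searches.*

**Proof.** (i) If the algorithm stops, then $d=0$, and $\mu\ge0$ by (R1). The last point is thus $l$-stationary.

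Otherwise the iterates converge to some $x^*\in X$ by Theorem 5.1. Every stage is finite, so $\alpha$ is reduced infinitely often and tends to zero. Along the iterations at which it is reduced,

$$d_k\to0,\qquad\nabla\hat h_k\in\partial_lf(x_k),\qquad-d_k-\nabla\hat h_k\in N(x_k).$$

For large $k$ we have $\mathcal F(x_k)\subseteq\mathcal F(x^*)$, so $N(x_k)$ lies in the closed cone $N(x^*)$. The vectors $\nabla\hat h_k$ are bounded. Any cluster point $g^*$ of them along these iterations satisfies $g^*\in\partial_lf(x^*)$ and $-g^*\in N(x^*)$.

(ii) Before the stated event, $\alpha$ is reduced only when $\alpha\ge|d|>\varepsilon$. All earlier line searches therefore belong to stages with $\alpha>\beta\varepsilon$. The thresholds are distinct terms of the sequence $\alpha_0\beta^s$, so the sum of $\alpha^{-2}$ over these stages is at most $1/(\beta^2(1-\beta^2)\varepsilon^2)$. It remains to apply Proposition 5.2. $\square$

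When no cap is used, the bound involves no condition number of $A$ and no bound on the multipliers.

### 5.4. Exact minimization

Let $X^*$ be the solution set. Suppose that we know $D>0$ and $\kappa\in[0,1]$ such that

$$\operatorname{dist}(x,X^*)\le D\,(f(x)-f^*)^\kappa\qquad\forall x\in X_0\setminus X^*. \tag{5.1}$$

For $\kappa=0$, any positive bound on the diameter of $X_0$ will do. Choose $l\ge\Delta$, and put

$$l_s=2^{-s}l,\qquad\bar\alpha_s=\frac{l_s^{1-\kappa}}{2D},\qquad s=0,1,\dots$$

We use a standard restart scheme. *Run $s$* starts the algorithm afresh from the last point obtained, with tolerance $l_s$, threshold $\bar\alpha_s$, an admissible rule and no cap. It ends when Step 4 is first reached with $|d|\le\bar\alpha_s$. For $0<\varepsilon\le l/2$, define

$$B(\varepsilon)=\begin{cases}L^2D^2\varepsilon^{2\kappa-2}&\text{if }\kappa<1,\\ L^2D^2\log(l/\varepsilon)&\text{if }\kappa=1.\end{cases}$$

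The constants implied by $O$ in this subsection depend only on $\kappa,m_1,m_2,m_3$.

**Corollary 5.4.** *Under (5.1), the restart scheme finds $x\in X$ with $f(x)-f^*\le\varepsilon$ in $O(n\Phi B(\varepsilon))$ line searches.*

**Proof.** By (2.1) and (5.1), the gap $\delta=f(x)-f^*$ after run $s$ is zero or satisfies

$$\delta\le l_s+\tfrac12l_s^{1-\kappa}\delta^\kappa\le l_s+\tfrac12\max\{l_s,\delta\}.$$

Thus $\delta\le2l_s$, and each run $s$ starts with a gap of at most $4l_s$. The constant $L$ is valid for all runs. Run $s$ is a single stage, for which

$$Q\le4(1+4/m_1)L^2D^2l_s^{2\kappa-2}.$$

Sum the bounds of Proposition 5.2 up to the first $s$ with $2l_s\le\varepsilon$. For that $s$ we have $l_s>\varepsilon/4$, which gives the result. $\square$

The factor $n\Phi$ comes from forgetting constraints once they are inactive. To see this, let $W$ be the set of all constraints that have been active so far, in any run. Let $\tilde H_k$ consist of the affine functions

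$$h+\sum_{i\in W}\mu_i\big(\langle a_i,\cdot\rangle-b_i\big),\qquad h\in H_k,\quad\mu\ge0 .$$

The *variant with memory* replaces Steps 1–3 by the minimization of $\frac12|\nabla h|^2$ over $h\in\tilde H_k$ subject to $e_k(h)\le l$. It sets $d=-\nabla\hat h$, defines $S$ and $v$ as before, uses no cap, and ends when $|d|\le\alpha$. Weighting constraints by their slacks follows [15], and retaining constraints already met is a device of Zoutendijk [18].

**Proposition 5.5.** *The variant with memory ends after at most $m+5\sigma^{-3}Q(\alpha)$ line searches, at a point satisfying (2.1) with $\varepsilon=\alpha$. Used in the restart scheme under (5.1), it reaches accuracy $\varepsilon$ in $m+O(B(\varepsilon))$ line searches.*

**Proof.** Every element of $\tilde H_k$ minorizes $f$ on $X$, which gives (2.1) at the last point. As in Proposition 4.1, inequality (4.2) holds for all $h\in\tilde H_k$, and statement (iv) holds. Taking $h=\hat h+\langle a_i,\cdot\rangle-b_i$ in (4.2), we get

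$$\langle a_i,d\rangle\le S\,(b_i-\langle a_i,x_k\rangle)\qquad(i\in W).$$

So $d$ is a feasible direction, and a step blocked by a member of $W$ has $t_kS_k\ge1$. By (4.1), there are at most $\Delta/(m_1l)$ such steps. This is at most $Q(\alpha)$ if any step is taken, since then $\alpha<L$. Every other blocked step enlarges $W$, which happens at most $m$ times over all runs.

The sets $\tilde H_k$ increase with $k$ within a run, and $\nabla\hat h_j=-d_j$. The proof of Proposition 4.3 therefore applies to all serious and null steps together, with $P_J$ replaced by the identity. There are at most $4\sigma^{-3}Q(\alpha)$ of them. The last assertion follows as in Corollary 5.4. $\square$

## 6. Behavior on two examples

### 6.1. Jamming of the original algorithm

An example in [12, Section 4.2.2] shows that one relaxation may not suffice at a degenerate point. It does not show that the algorithm fails, since the algorithm can relax several constraints in succession. In the following problem the threshold decreases too quickly for a second relaxation ever to occur.

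**Theorem 6.1.** *Fix any permitted values of $l,\alpha_0,\beta,c,\underline d,m_1,m_2,m_3$. There are a piecewise linear convex problem in $\mathbb R^3$, a starting point and a subgradient selection with the following properties. The set $X_0$ is compact and the active rows are independent at every feasible point. Yet, whatever subproblem solutions and acceptable steps are chosen, the original algorithm converges to a point $x^*$ with $f(x^*)>f^*+l$. In particular, $x^*$ is not $l$-stationary.*

**Proof.** Put $\gamma=4\alpha_0$, and choose $K>0$ and $R$ such that

$$(1-m_2)K^2>(1+m_2)\gamma^2,\qquad K\ge\frac{4c\gamma^2}{(1-\beta)l},\qquad R>\frac{3lK}{\gamma^2}.$$

In the variables $(\xi_1,\xi_2,z)$, let $f=\max\{\varphi_0,\varphi_1,\varphi_2\}$, where

$$\varphi_0=K(\xi_1+\xi_2)-\gamma z,\qquad\varphi_1=K(\xi_1-4\xi_2)+\gamma z,\qquad\varphi_2=K(\xi_2-4\xi_1)+\gamma z .$$

The constraints are $-\xi_i\le0$, numbered $i=1,2$, and $\xi_i\le R$. Compactness and independence are clear. Let $g(x)$ be the gradient of the first piece attaining the maximum, so that every cut is one of the pieces. Start at $x_0=(3lK/\gamma^2,\,0,\,-l/\gamma)$.

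*The first iteration.* The only cut is $\varphi_0$. Thus $\mu_2=K$, $d_0=(-K,0,\gamma)$ and $v_0=-K^2-\gamma^2$. There is no relaxation and no cap. On the feasible segment $\varphi_2\le\varphi_1$, so $\langle g(y),d_0\rangle\le\gamma^2-K^2<m_2v_0$. Condition (3.4) never holds, and the step must be maximal. It gives $x_1=(0,0,2l/\gamma)$ and the cut $\varphi_1$.

*The subproblem on the edge.* Consider an iterate $(0,0,w/\gamma)$ with $l<w\le2l$. Put

$$\lambda=\frac{l}{2w}<\frac12,\qquad\delta(w)=\gamma(1-2\lambda)=\gamma\,\frac{w-l}{w}.$$

The errors of $\varphi_0,\varphi_1,\varphi_2$ are $2w,0,0$. In (3.1), the weight of $\varphi_0$ is therefore at most $\lambda$. The third component of $\nabla h$ is at least $\delta(w)$, with equality exactly when that weight is $\lambda$. In particular, every direction computed at this point has norm at least $\delta(w)$.

When the weight is $\lambda$, the first two components of $\nabla h$ lie in $[-4K,K]$ and have sum $K(5\lambda-3)<-K/2$. If all the remaining weight is put on $\varphi_i$, where $i\in\{1,2\}$, then component $i$ equals $K$. We examine two situations.

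(A) *Either $I'=\emptyset$, or $I'$ has one element and $\varphi_2$ is among the cuts.* By the last remark, the first two components can be cancelled by a feasible $\mu$. Hence $d=(0,0,-\delta(w))$. In every solution, $\mu$ consists of the first two components of $\nabla\hat h$, so

$$-4K\le\min_{i\in I}\mu_i\le-K/4 .$$

The cap thus lies in $[c/(4K),4c/K]$, while $t_k^1=\infty$. A step $t$ changes $w$ into $w'$, where

$$w'-l=(w-l)(1-t\gamma^2/w).$$

For $t\le4c/K$ the last factor is at least $\beta$, so $g(y)=\nabla\varphi_1$ along the whole search segment. By (4.2), $\langle\nabla\varphi_1,d\rangle\le v<m_2v$. A line search in this situation must therefore return the cap, and

$$\beta\le\frac{w'-l}{w-l}\le1-\frac{c\gamma^2}{8Kl},\qquad\delta(w')\ge\beta\,\delta(w). \tag{6.1}$$

(B) *A relaxation occurs before $\varphi_2$ is among the cuts.* Before it, $\mu=(K,K(5\lambda-4))$, so constraint 2 is the one relaxed. The new subproblem gives $d=(0,K(4-5\lambda),-\delta(w))$ and $\mu_1=K>0$, and a line search follows.

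Along $d$, the piece $\varphi_1$ decreases, while $\varphi_2$ has slope at least $\frac32K^2-\gamma^2>0$. Hence (3.3) fails and the step is null. The new cut is not $\varphi_1$, which lies below $\varphi_2$ there, and it is not $\varphi_0$, whose error violates (3.5). So it is $\varphi_2$, and the next subproblem is in situation (A).

*Induction.* We claim that $\delta(w)>\beta\alpha$ on arrival at each new point of the edge. This is true at $x_1$, because $\delta(2l)=2\alpha_0$. Suppose it is true at the current point.

If no constraint is relaxed there, then $\delta(w)>\alpha$, since some multiplier is negative. If one is relaxed, the threshold is multiplied by $\beta$ and falls below $\delta(w)$. From then on $|d|>\alpha$ and $I'\ne\emptyset$, so Panier's rule allows no second relaxation at this point.

In both cases the point is left as in (A), with $\delta(w)>\alpha$. By (6.1), the claim holds at the next point.

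It follows from (6.1) that $w\to l$. The iterates converge to $x^*=(0,0,l/\gamma)$, where $f(x^*)=l$. On the other hand,

$$f^*\le f\big(R,R,5KR/(2\gamma)\big)=-KR/2<0 .$$

By (2.1), $x^*$ is not $l$-stationary. $\square$

Since $R$ may be increased freely, the gap at the limit can be made arbitrarily large.

### 6.2. The number of faces

The factor $n\Phi$ in Theorem 5.3 cannot be replaced by a polynomial in $m$ and $n$. To see this, take $f(\xi)=-\xi_n$ on the Klee–Minty cube [8]

$$0\le\xi_1\le1,\qquad\xi_{i-1}\le\xi_i\le3^{i-1}-\xi_{i-1}\quad(2\le i\le n),$$

with both inequalities of index $i$ multiplied by $i$. Start at the origin with Panier's rule, no cap, $l=\Delta$ and $\varepsilon=\alpha_0=1/(2\sqrt n)$. Then $L=1$ and $Q(\varepsilon)=4n(1+1/m_1)$.

At a vertex, the edge obtained by relaxing the active constraint of index $i$ has a direction whose first $i-1$ components are $0$ and whose other components are $\pm1$. Hence the multiplier of that constraint is $\pm1/i$, and the rule selects the improving edge of least index. The resulting direction has norm $(n-i+1)^{-1/2}>\alpha_0$. No second relaxation occurs, and the step goes to the adjacent vertex.

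This least index rule visits all $2^n$ vertices when it maximizes $\xi_n$ from its minimizer, or minimizes $\xi_n$ from its maximizer. Indeed, by induction it first visits all vertices of one facet of index $n$, then crosses to the other facet and visits all of its vertices. The algorithm therefore performs $2^n-1$ line searches before Step 4 is reached with $|d|\le\varepsilon$.

## Appendix

The bounds above count line searches. Suppose that $f$ has a known Lipschitz constant $L$ on $\mathbb R^n$. We show that a line search with $|d|>\alpha$ can be carried out with $O(\log(2+Q(\alpha)))$ evaluations of $f$ and $g$, the constant depending only on $m_1,m_2,m_3$.

Call $t$ *short* if (3.4) fails and *long* if (3.3) fails. By convexity, a short $t$ satisfies $f(y)<f(x_k)+m_2tv$, so it is not long. A step that is neither is acceptable, and so is a short step equal to $\theta_k$.

Start at $\min\{\theta_k,t^0\}$, where $t^0=m_3l/(2L|d|)$. Condition (3.5) holds there, so if this step is long it is a null step. While the step is short, double it, without exceeding $\theta_k$. Every short step satisfies

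$$t\le\frac{\Delta}{m_1|d|^2}\le\frac{2L\Delta}{m_1m_3l\alpha}\,t^0 ,$$

which bounds the number of doublings.

If no acceptable step has been found, we have a short $t'$ and a long $t''$ with $t'<t''\le2t'$, and we bisect. Any such pair satisfies

$$m_1t''v<m_2t'v+L|d|(t''-t').$$

Since $\alpha|d|<|v|\le L|d|$, this implies $t''-t'>(m_2-m_1)\alpha t'/(2L)$. The bisection therefore ends after $O(\log(2+L/\alpha))$ trials. $\square$
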